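\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cveh}{c^{\mathrm{veh}}}
\newcommand{\cdel}{c^{\mathrm{del}}}
\newcommand{\tb}{t^{\mathrm{b}}}
\newcommand{\te}{t^{\mathrm{e}}}
\newcommand{\ttr}{t^{\mathrm{tr}}}
\newcommand{\xib}{\xi^{\mathrm{b}}}
\newcommand{\xie}{\xi^{\mathrm{e}}}
\newcommand{\xitr}{\xi^{\mathrm{tr}}}

\title{Flow pipelines and the approximation threshold\\ of stochastic vehicle scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic vehicle scheduling is a standard application of learning pipelines with a combinatorial optimization layer: a linear model predicts arc costs, and a minimum cost flow builds the routes. We determine how much is lost, in the worst case, by replacing delay propagation with arc costs, and whether any efficient algorithm loses less. We assume that vehicles are on time for their first task.

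If routes have at most $L$ tasks, a pipeline with three features and no post-processing is a $\lceil\sqrt L\rceil$-approximation. Unless $\mathrm{P}=\mathrm{NP}$, this is optimal among all polynomial algorithms, up to a universal constant factor. With $n$ tasks, a ratio $n^{1/2-\varepsilon}$ is NP-hard even when only travel times are random and they are Manhattan distances in every scenario.

Random task durations are much easier. Suppose that start times are deterministic, that travel times are deterministic and satisfy the triangle inequality, and that the horizon, the expected durations and the ratio of delay cost to vehicle cost are polynomial in $n$. For arbitrarily correlated durations given by scenarios, we obtain a ratio $O(n^\varepsilon)$ in polynomial time and $O(\log^6 n)$ in quasi-polynomial time. For independent durations, we obtain $O(\log^5 n)$ in polynomial time.
\end{abstract}

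\section{Introduction}

A growing family of heuristics solves a difficult combinatorial problem by learning the objective of an easy one. Given an instance $x$, a statistical model computes a cost vector $\theta=f_w(x)$, and a classical solver returns a solution of
\begin{equation}\label{eq:layer}\tag{CO-layer}
\min_{y\in\mathcal Y(x)}\langle\theta,y\rangle .
\end{equation}
\citet{P21} shows that $w$ can be learned from instances alone. He also shows that, if some parameter turns the pipeline into a robust approximation algorithm, then the learned parameter inherits the ratio. This leaves one question for each application: what ratio can the pipeline encode, and how does it compare with the best possible one? That paper encodes a known algorithm for two stage spanning trees and leaves other settings open. We answer the question for stochastic vehicle scheduling, the problem on which the approach was first developed \citep{P22}.

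\paragraph{The stochastic vehicle scheduling problem.}
There is a set $V$ of $n$ tasks. Task $v$ has scheduled start and end times $\tb_v<\te_v$, and $\ttr_{uv}$ is the scheduled travel time from $u$ to $v$. These are nonnegative integers. A pair $(u,v)$ is a \emph{connection} if $\tb_v\ge\te_u+\ttr_{uv}$. A \emph{route} is a sequence of tasks in which consecutive pairs are connections. We write $L\le n$ for an upper bound on the number of tasks of a route.

The actual times $\xib_v,\xie_v,\xitr_{uv}$ are random. Unless stated otherwise, they are given by a finite list $\Omega$ of scenarios with their probabilities. Along a route $P=(v_1,\dots,v_k)$, delay propagates according to
\begin{equation}\label{eq:lindley}
d_{v_1}=0,\qquad d_{v_{i+1}}=(d_{v_i}+s_{v_iv_{i+1}})^+,\qquad\text{where}\quad s_{uv}=\xie_u+\xitr_{uv}-\xib_v .
\end{equation}
The condition $d_{v_1}=0$ says that vehicles leave the depot early enough, and it is assumed throughout. Let $D(P)=\sum_i\E d_{v_i}$. A solution $y$ is a partition of $V$ into routes. If it has $m(y)$ routes and total expected delay $D(y)$, its cost is\footnote{The displayed route cost in \citet[Section 2.1]{P21} contains the end time of the route. We use the total delay, which is defined just before that formula and is what $\cdel$ prices.}
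\begin{equation}\label{eq:pb}\tag{Pb}
c(y)=\cveh\, m(y)+\cdel\, D(y),\qquad \cveh>0,\quad \cdel\ge0 .
\end{equation}
The optimal cost is denoted by $c^*$.

\paragraph{The flow pipeline.}
Add to the connections one arc from the depot to each task and one arc from each task to the depot. A solution is then a $0/1$ flow, and \eqref{eq:layer} is a minimum cost flow problem. The model is linear: arc $a$ gets the cost $\theta_a=\langle w,\phi(a,x)\rangle$, where $\phi(a,x)$ is a vector of features. The flow is returned without post-processing.

\paragraph{Related works.}
Routing under the recursion \eqref{eq:lindley} is an established problem in airline operations; see \citet{LCB06} and, for a recent account, \citet{BP26}. Flow pipelines perform well on it \citep{P22,DBBP22}, and it serves as an introductory example in the survey of \citet{S26}. We are not aware of earlier upper or lower bounds on its approximability.

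The learning theory of these pipelines compares the learned parameter with the best parameter. \citet{ADPR24} bound the estimation, smoothing and optimization errors, and explicitly set aside the error of the best parameter itself. That error is our subject. For graph neural networks without a combinatorial layer, approximation guarantees have been obtained for constraint satisfaction by \citet{Y24}, where they are optimal under the unique games conjecture, and for facility location by \citet{Q26}.

Several of our tools come from elsewhere. A threshold $n^{1/2}$ is known for nonpreemptive flow time on one machine \citep{KTW99}, and our reductions also magnify a small error with a long stream of later tasks. The additional difficulty here is that a solution can buy vehicles and skip tasks. Lemma~\ref{lem:thin} trades extra vehicles for faster service, in the spirit of resource augmentation \citep{PSTW02}. Lemma~\ref{lem:search} combines the recursive greedy method of \citet{CP05} with the potentials of online load balancing \citep{AAFPW97}. A related quasi-polynomial guarantee for min-max paths is due to \citet{LXZ24}. Splitting a random load into a truncated and an exceptional part goes back to \citet{KRT00}.

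\paragraph{Contributions.}
\begin{enumerate}
\item We give three features with which the flow pipeline has ratio $\lceil\sqrt L\rceil$ (Theorem~\ref{th:pipeline}). The proof is elementary. On bounded families of instances, the pipeline learned by experience inherits this ratio in expectation as the training set grows (Corollary~\ref{cor:learn}).

\item We prove that this pipeline is optimal, up to a universal constant, among all polynomial algorithms unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{th:fixedL}). The exponent $1/2$ cannot be improved even when the only randomness is in travel times that form a metric in each scenario (Theorem~\ref{th:metric}). We also determine, up to a factor $n^{\varepsilon}$, the trade-off between the number of vehicles and the delay.

\item We show that this barrier disappears when only durations are random and travel times satisfy the triangle inequality (Theorem~\ref{th:dur}). Let $T$ be the horizon, in a time unit for which $\cdel\le\cveh$. Under arbitrary correlations, we get a ratio $O(T^\varepsilon)$ in time polynomial in the input size and $T$, and $O(\log^6T)$ in time quasi-polynomial in these. For independent durations with mean at most $T$, we get $O(\log^5T)$ in time polynomial in the input size and $T$.
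\end{enumerate}
All our results concern the worst case, and we have not tried to optimize constants. Section~\ref{sec:pipeline} builds the pipeline, Section~\ref{sec:hard} proves the lower bounds, and Section~\ref{sec:dur} treats random durations.

\section{Designing a flow pipeline with an approximation ratio}\label{sec:pipeline}

\subsection{Features and guarantee}

The \emph{depth} of a task is the largest number of tasks of a route that ends with it. Fix an integer $\ell\in\{1,\dots,L\}$. A connection $(u,v)$ is \emph{crossing} if $\lceil\mathrm{depth}(u)/\ell\rceil\neq\lceil\mathrm{depth}(v)/\ell\rceil$. Put $s_a=0$ on depot arcs, and let
\[
M(x)=n\cveh+L\cdel\sum_a\E s_a^+ .
\]
Our features are
\[
\phi(a,x)=\Big(\cveh\,\ind[a\text{ leaves the depot}],\quad(\ell-1)\cdel\,\E s_a^+,\quad M(x)\,\ind[a\text{ is crossing}]\Big),
\]
and we set $\tilde w=(1,1,1)$. The features do not depend on the numbering of the tasks, so the model is equivariant.

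\begin{theo}\label{th:pipeline}
Let $\theta=f_{\tilde w}(x)$, let $p$ be any vector, and let $y$ minimize $\langle\theta+p,\cdot\rangle$ on $\mathcal Y(x)$. Let $\bar c=\min_{y'}\langle\theta,y'\rangle$. Then $c(y)\le\bar c+\|p\|_1$, and every solution $y^*$ satisfies
\[
\bar c\le\lceil L/\ell\rceil\,\cveh m(y^*)+(\ell-1)\,\cdel D(y^*).
\]
In particular, for $\ell=\lceil\sqrt L\rceil$, we have $c(y)\le\lceil\sqrt L\rceil\,c^*+\|p\|_1$.
\end{theo}

\begin{proof}
By \eqref{eq:lindley}, the delay of a task is at least $s_a^+$ for the connection $a$ that enters it. It is at most the sum of $s_a^+$ over the connections that precede it. Hence a route $P$ with $k$ tasks satisfies
\begin{equation}\label{eq:sandwich}
\sum_{a\in P}\E s_a^+\le D(P)\le(k-1)\sum_{a\in P}\E s_a^+ .
\end{equation}
Thus every solution costs at most $M(x)$. Depth increases strictly along a route, so a route without crossing connection has at most $\ell$ tasks. It follows that $c(y')\le\langle\theta,y'\rangle$ for every solution $y'$, whether or not it uses a crossing connection. Since solutions are $0/1$ vectors, $\langle\theta,y\rangle\le\bar c+\|p\|_1$. This proves the first claim.

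Now cut the routes of $y^*$ at their crossing connections. Each route gives at most $\lceil L/\ell\rceil$ pieces. By \eqref{eq:sandwich}, the sum of $\E s_a^+$ over the remaining connections is at most $D(y^*)$. This proves the second claim.
\end{proof}

\paragraph{Vehicles against delay.}
An \emph{$(\alpha,\beta)$-approximation} receives an instance and numbers $m^*,D^*$ such that some solution has at most $m^*$ routes and delay at most $D^*$. It must return a solution with at most $\alpha m^*$ routes and delay at most $\beta D^*$. Delete the crossing connections and minimize $\sum_{a\in y}\E s_a^+$ among flows of value at most $\lceil L/\ell\rceil m^*$. By the proof above, this single flow problem is a $(\lceil L/\ell\rceil,\ell-1)$-approximation. The product of the two factors is at most $2L$.

\subsection{Learning by experience}

Fix $L\ge2$ and $\ell=\lceil\sqrt L\rceil$. Consider a distribution on instances whose routes have at most $L$ tasks, with $\cveh\ge1$ and $M(x)\le M_0$. Let $c_w(x)$ be the largest cost of an optimal solution of \eqref{eq:layer} for $\theta=f_w(x)$. Given independent instances $x_1,\dots,x_K$, let $\sigma=K^{-1/4}$, let $Z$ be a standard Gaussian vector, and take
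\[
\hat w\in\mathop{\mathrm{argmin}}_{w\in[-1,1]^3}\ \frac1K\sum_{i=1}^K\frac{\E_Z\,c_{w+\sigma Z}(x_i)}{\bar c(x_i)} .
\]
The normalization $\bar c(x_i)$ is the value of a flow problem, so no optimal solution of \eqref{eq:pb} is needed.

\begin{coro}\label{cor:learn}
There is a constant $C$, depending only on $L$ and $M_0$, such that with probability at least $1-\delta$ on the training set,
\[
\E_{x,Z}\,\frac{c_{\hat w+\sigma Z}(x)}{c^*(x)}\le\lceil\sqrt L\rceil+C\Big(K^{-1/4}+\sqrt{\log(2/\delta)/K}\Big).
\]
\end{coro}

\begin{proof}
We use the theorem of \citet[Section 4.2]{P21}. It assumes a linear model with bounded features, a bounded parameter set, and a loss $c_w(x)/u(x)\in[0,1]$. It also assumes a parameter $\tilde w$ such that $c(y)-c^*\le a\,u(x)+\|p\|_1$ whenever $y$ is optimal for $f_{\tilde w}(x)+p$. When the number of arcs is bounded and $u\ge1$, it concludes that, with probability at least $1-\delta$,
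\[
\E\,\frac{c_{\hat w+\sigma Z}-c^*}{u}\le a+O\Big(\frac1{\sigma\sqrt K}+\sigma+\sqrt{\log(2/\delta)/K}\Big).
\]
Theorem~\ref{th:pipeline} gives $1\le c^*\le\bar c\le\ell c^*$. Since $n\le M_0$, the hypotheses hold with $u=M_0\bar c$ and $a=(1-1/\ell)/M_0$. Multiply the conclusion by $\ell M_0$ and use $1/c^*\le\ell/\bar c$.
\end{proof}

\section{Optimality of the approximation ratio}\label{sec:hard}

The pipeline of Section~\ref{sec:pipeline} ignores the fact that a delay created on one connection can be absorbed on a later one. We now show that, in the worst case, no efficient algorithm can take much advantage of this fact.

\subsection{Routes of bounded length}

\begin{theo}\label{th:fixedL}
There are constants $c_0>0$ and $L_0$ such that, for every fixed $L\ge L_0$, it is NP-hard to approximate \eqref{eq:pb} within $c_0\sqrt L$ on instances whose routes have at most $L$ tasks. This holds with a single scenario, in which start and travel times take their scheduled values and start times are at most $5L$.
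\end{theo}

\begin{proof}
An instance of three-dimensional matching has sets $E_1,E_2,E_3$ of size $q$ and a set of triples $\mathcal T\subseteq E_1\times E_2\times E_3$. \citet{Pe94} shows that there are constants $\gamma>0$ and $K_0$ for which the following is NP-hard: given an instance with $|\mathcal T|\le K_0q$, decide whether it has $q$ disjoint triples or at most $(1-\gamma)q$.

\emph{Construction.} Let $r=\lfloor\sqrt L\rfloor-2$, $\cveh=r$ and $\cdel=1$. We chain $r$ identical \emph{stages} of $r+4$ layers each, so there are at most $L$ layers. Every layer has $q+|\mathcal T|$ tasks. The first four layers of a stage form its \emph{gadget}:
\begin{center}
\begin{tabular}{cll}
\toprule
Layer & Tasks & Connections to the next layer, with the value of $s$\\
\midrule
1 & $E_1$ and $|\mathcal T|$ blanks & $e_1\to f$ $(+2)$;\quad blank $\to$ any task $(0)$\\
2 & $\mathcal T$ and $q$ blanks & $f\to e_2$ $(-2)$;\quad $f\to f'$ $(0)$;\quad blank $\to f'$ $(+1)$\\
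3 & $E_2$ and $\{f':f\in\mathcal T\}$ & $f'\to e_3$ $(-1)$;\quad any task $\to$ blank $(0)$\\
4 & $E_3$ and $|\mathcal T|$ blanks & any task $\to$ any task $(0)$\\
\bottomrule
\end{tabular}
\end{center}
Here $f=(e_1,e_2,e_3)$ ranges over $\mathcal T$, and $f'$ is a copy of $f$. All other pairs of consecutive layers are completely connected with $s=0$.

To realize these values, give each task of the $i$th layer overall the times $\tb=\xib=5i$, $\te=5i+1$ and $\xie=5i+3$. The travel time is $2+s$ on the listed connections and $5L$ on all other pairs.

\emph{If there are $q$ disjoint triples,} use $e_1\to f\to e_2\to\text{blank}$ and $\text{blank}\to\text{blank}\to f'\to e_3$ for each of them. Use $\text{blank}\to f\to f'\to\text{blank}$ for each other triple. This covers the gadget with total delay $3q$, and no delay remains in layer 4. Repeating it in all stages gives the cost $r(q+|\mathcal T|)+3qr\le(K_0+4)qr$.

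\emph{If there are at most $(1-\gamma)q$ disjoint triples,} fix a solution and a stage. Call a route that meets the gadget \emph{clean} if it visits all four layers and has no delay in layer 4. Let $j$ be the number of routes that meet the gadget and are not clean.

A clean route through $e_1\in E_1$ must continue with a triple $f=(e_1,e_2,e_3)$ and then with $e_2$. Then $f'$ is not preceded by $f$. If the route through $f'$ is also clean, it comes from a blank and must continue with $e_3$. At least $q-2j$ elements of $E_1$ yield a triple in this way. These triples are disjoint, because a task has at most one predecessor. Hence $j\ge\gamma q/2$.

Consider one of these $j$ routes. If its first or last task lies in the stage, charge half of its vehicle cost, that is $r/2$, to the stage. Otherwise it traverses the stage, and it has delay at least $1$ in each of the last $r$ layers. Summing over the stages, the solution costs at least $\gamma qr^2/4$. The gap is $\gamma r/(4K_0+16)$.
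\end{proof}

\subsection{Metric travel times}

The previous construction forces vehicles through its gadgets by violating the triangle inequality. With metric travel times, a vehicle can skip tasks, and it can therefore avoid gadgets of any one size. We overcome this by placing gadgets at all scales at once.

\begin{theo}\label{th:metric}
Let $\varepsilon\in(0,1/2)$ and suppose that $\mathrm P\ne\mathrm{NP}$. No polynomial algorithm approximates \eqref{eq:pb} within $n^{1/2-\varepsilon}$. There is also no polynomial $(\alpha,\beta)$-approximation with $\alpha,\beta\ge1$ and $\alpha\beta\le n^{1-\varepsilon}$.

Both statements hold when start and end times take their scheduled values, scenarios are equally likely, times and costs are integers in $O(n^2)$, and the travel times of each scenario are Manhattan distances between points of the plane.
\end{theo}

The case $\alpha=1$ is that of a fixed fleet. The flow layer then approximates the delay within $n-1$, and a ratio $n^{1-\varepsilon}$ is out of reach.

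\begin{proof}
For every $\eta>0$, it is NP-hard to decide whether a graph $G$ on $b$ vertices has chromatic number $\chi(G)\le b^\eta$ or $\chi(G)\ge b^{1-\eta}$ \citep{FK98,Z07}. Take $\eta=\varepsilon/7$ and $h=\lceil3/\eta\rceil$. We may assume that $b$ is large and that $G$ has an edge.

\emph{Construction.} The tasks are the $n=b^h$ words of length $h$ on the vertex set $\{1,\dots,b\}$, numbered from $1$ to $n$ in lexicographic order. Note that $hb^2\le n^\eta$. The tasks with prefix $\pi$ form an interval $V_\pi$. Let $S=4n$ and
\[
\tb_v=\xib_v=(2S+1)v,\qquad\te_v=\xie_v=\tb_v+1,\qquad\ttr_{uv}=S|u-v| .
\]
Every pair $u<v$ is a connection.

There is one scenario $(\pi,i,j)$ for each word $\pi$ of length less than $h$ and each edge $ij$ of $G$ with $i<j$. In this scenario, let $z=\max V_\pi$ and place task $v$ at the point
\[
\big(2Sv-S\,\ind[v>z],\ \zeta_v\big),\qquad\text{where}\quad\zeta_v=\tfrac S2\big(\ind[v\in V_{\pi i}]-\ind[v\in V_{\pi j}]\big).
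\]
Travel times are the Manhattan distances between these points. For $u<v$, this gives
\begin{equation}\label{eq:incr}
s_{uv}=|\zeta_u-\zeta_v|-S\,\ind[u\le z<v]-(v-u-1).
\end{equation}
A route \emph{triggers} the scenario if it meets both $V_{\pi i}$ and $V_{\pi j}$. Two facts follow from \eqref{eq:incr}.
\begin{enumerate}
\item[(i)] A route that does not trigger the scenario has delay at most $S$ in $V_\pi$, and no delay elsewhere. Indeed, the total variation of $\zeta$ along it is at most $S$. All of this variation occurs no later than the connection that passes $z$, and that connection subtracts $S$.
\item[(ii)] A route that triggers the scenario has delay at least $S/4$ at each of its tasks $v>z$. Indeed, from a task of $V_{\pi i}$ to $v$, the variation of $\zeta$ is at least $3S/2$. The increments \eqref{eq:incr} therefore sum to at least $3S/2-S-n=S/4$.
\end{enumerate}
Let $D'=|\Omega|D/S$ be the delay summed over the scenarios, in units of $S$. Set $\cveh=nS$ and $\cdel=|\Omega|\le n^2$, so that $c=S(nm+D')$.

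\emph{Suppose that $\chi(G)\le b^\eta$.} Fix an optimal coloring, and put two words in the same route if they have the same sequence of colors. No route triggers a scenario. The sets $V_\pi$ with $\pi$ of a given length partition $V$, so (i) gives
\begin{equation}\label{eq:yes}
m\le n^\eta\qquad\text{and}\qquad D'\le hb^2n\le n^{1+\eta}.
\end{equation}

\emph{Suppose that $\chi(G)\ge b^{1-\eta}$.} If every vertex set $U$ contained an independent set of size at least $|U|/\rho$, repeatedly removing such sets would give $\chi(G)\le\rho(1+\ln b)$. Hence there is a set $U$ whose independence number $a$ satisfies $|U|/a\ge b^{1-2\eta}$. Call the $n_0=|U|^h$ words on $U$ \emph{special}. We have $n_0/a^h\ge n^{1-2\eta}$.

A set of special tasks that triggers no scenario has at most $a^h$ elements. Indeed, after each prefix, the next letters that occur in the set form an independent subset of $U$.

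Consider a route with $k\ge k_0:=16hb^2a^h$ special tasks. Among the first $\lfloor k/2\rfloor$ of them, form $\lfloor k/(4a^h)\rfloor$ disjoint groups of $2a^h$ consecutive ones. Each group triggers a scenario. These scenarios are distinct, since a group that comes after a task of $V_{\pi j}$ cannot meet $V_{\pi i}$.

Let $v^*$ be the special task of rank $\lfloor k/2\rfloor+1$ on the route. At most $hb^2$ scenarios have $v^*\in V_\pi$. For each of the other scenarios just found, the interval $V_\pi$ ends before $v^*$. By (ii), the route contributes to $D'$ at least
\[
\frac14\cdot\frac k2\cdot\Big(\frac k{4a^h}-1-hb^2\Big)\ge\frac{k^2}{64a^h}.
\]
If a solution has $m\le n_0/(2k_0)$ routes, those with $k\ge k_0$ contain at least $n_0/2$ special tasks. The Cauchy--Schwarz inequality then gives $D'\ge n_0^2/(256a^hm)$. So every solution satisfies
\begin{equation}\label{eq:no}
m\ge n^{1-3\eta}/32\qquad\text{or}\qquad mD'\ge n^{2-4\eta}/256 .
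\end{equation}

\emph{Conclusion.} Under \eqref{eq:yes}, we have $nm+D'\le2n^{1+\eta}$. Under \eqref{eq:no}, we have $nm+D'\ge n^{3/2-2\eta}/8$ for large $n$. The gap exceeds $n^{1/2-\varepsilon}$.

Finally, run an $(\alpha,\beta)$-approximation with the bounds \eqref{eq:yes}. If $\chi(G)\le b^\eta$, it returns a solution with $m\le n^{1-6\eta}$ and $mD'\le n^{2-5\eta}$. By \eqref{eq:no}, no such solution exists when $\chi(G)\ge b^{1-\eta}$.
\end{proof}

\section{Approximation ratio with random durations}\label{sec:dur}

We now consider instances in which delays originate in the tasks. Throughout this section we make the following assumption, for some integer $T\ge2$.
\begin{quote}
\textbf{(D)} Start and travel times take their scheduled values, with $\tb_v\le T$ and $\ttr_{uw}\le\ttr_{uv}+\ttr_{vw}$. The durations $X_v=\xie_v-\tb_v$ are nonnegative random variables. Finally, $\cdel\le\cveh$.
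\end{quote}
The last condition is a choice of time unit. It can always be enforced by multiplying $T$ by $\lceil\cdel/\cveh\rceil$.

\begin{theo}\label{th:dur}
Under \textup{(D)}, problem \eqref{eq:pb} has deterministic approximation algorithms with the following guarantees.
\begin{enumerate}
\item[(a)] For any list of scenarios and any fixed $\varepsilon>0$: ratio $O(T^\varepsilon)$, in time polynomial in the input size and $T$.
\item[(b)] For any list of scenarios: ratio $O(\log^6T)$, in time $(nT)^{O(\log T)}$ times a polynomial in the input size.
\item[(c)] For independent durations with $\E X_v\le T$, each given by its finite distribution: ratio $O(\log^5T)$, in time polynomial in the input size and $T$.
\end{enumerate}
\end{theo}

\paragraph{Role of the hypotheses.}
The ratios depend neither on the number of tasks nor on the number of scenarios. Both conditions on travel times are needed in (a), unless $\mathrm P=\mathrm{NP}$. The instances of Theorem~\ref{th:fixedL} satisfy (D) with $T=5L$, except for the triangle inequality. Those of Theorem~\ref{th:metric} satisfy it with $T=O(n^2)$, except that travel times are random.

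\paragraph{Outline of the proof.}
We repeatedly select a route with small cost per task. Section~\ref{sub:layout} bounds the delay of a route by a sum of overloads on a hierarchy of time blocks. This bound can be far from the true delay. Section~\ref{sub:thin} shows that every route has a long subsequence on which the bound is small, even after the capacity of the blocks is greatly reduced. Section~\ref{sub:search} spends this spare capacity to search efficiently.

We normalize $\cveh=1$ and write $c=\cdel\le1$. For a set $Q$ of tasks, let $X(Q)=\sum_{v\in Q}X_v$. We use the elementary inequality
\begin{equation}\label{eq:super}
\sum_i(x_i-z)^+\le\Big(\sum_ix_i-z\Big)^+\qquad\text{for }x_i,z\ge0 .
\end{equation}
We also use the Chernoff bound: if $Y$ is a sum of independent variables in $[0,1]$ and $t\ge6\,\E Y$, then $\mathbb P(Y\ge t)\le2^{-t}$.

\subsection{An upper bound on the delay}\label{sub:layout}

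Let $g_{uv}=\tb_v-\tb_u-\ttr_{uv}$, so that $s_{uv}=X_u-g_{uv}$. The pair $(u,v)$ is a connection exactly when $g_{uv}\ge\te_u-\tb_u$, and then $g_{uv}\ge1$. The triangle inequality reads $g_{uw}\ge g_{uv}+g_{vw}$. In particular, a subsequence of a route is a route.

Fix an integer $B\ge2$. Let $H$ be the smallest integer with $B^{H-1}>T$, and put
\[
N=B^H\le B^2T,\qquad\Lambda=\lceil\log_2N\rceil,\qquad\kappa_0=\frac1{8BH}.
\]
Note that $N\ge2H$. The integers of $[0,N)$ are called \emph{slots}. A \emph{block of level $j$}, for $0\le j\le H$, is an interval $[iB^j,(i+1)B^j)$ of slots. A block of positive level has $B$ children.

A \emph{layout} is a route $(v_1,\dots,v_k)$ with slots $\tau_1<\dots<\tau_k$ such that $\tau_{i+1}-\tau_i\le g_{v_iv_{i+1}}$. It is \emph{exact} if all these inequalities are equalities. Every route has an exact layout in $[0,T]$, and a subsequence of a layout is a layout. Unrolling \eqref{eq:lindley} gives
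\begin{equation}\label{eq:unroll}
d_{v_j}\le\max_{i\le j}\Big(\sum_{i\le l<j}X_{v_l}-(\tau_j-\tau_i)\Big),
\end{equation}
with equality for exact layouts. Consequently, \emph{removing tasks from a route does not increase its cost}.

A slot $\tau$ is \emph{padded} if every block $J=[\alpha,\beta)$ of level less than $H$ that contains $\tau$ satisfies $\beta-\tau\ge|J|/(8H)$. A layout is padded if all its slots are. For a layout $Q$ and a block $I$, let $Q_I$ be the part of $Q$ whose slots lie in $I$. For $\kappa>0$, define
\[
\Phi_\kappa(Q)=\sum_{I}(|Q_I|-1)^+\ \E\big(X(Q_I)-\kappa|I|\big)^+ ,
\]
where the sum is over all blocks. Only the $H$ positive levels contribute.

\begin{lem}\label{lem:sound}
Every padded layout $Q$ satisfies $D(Q)\le\Phi_{\kappa_0}(Q)$.
\end{lem}

\begin{proof}
Fix a scenario and indices $i\le j$. The slots before $\tau_j$ are partitioned by the blocks $J$ that are earlier siblings of a block containing $\tau_j$. Split the expression in \eqref{eq:unroll} according to this partition.

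A block $J$ that holds none of $v_i,\dots,v_{j-1}$ contributes at most $0$. If $J$ holds one of them, padding gives $|J\cap[\tau_i,\tau_j)|\ge|J|/(8H)=\kappa_0|I|$, where $I$ is the parent of $J$. Then $J$ contributes at most $(X(Q_J)-\kappa_0|I|)^+$. Grouping siblings with \eqref{eq:super}, we obtain
\[
d_{v_j}\le\sum_I\big(X(Q_I)-\kappa_0|I|\big)^+ ,
\]
where $I$ ranges over the blocks that hold $v_j$ and an earlier task. When we sum over $j$, each block $I$ appears $(|Q_I|-1)^+$ times.
\end{proof}

\subsection{Trading tasks for spare capacity}\label{sub:thin}

\begin{lem}\label{lem:thin}
Let $0<\kappa\le1$. Every route $P$ has a nonempty subsequence with a padded layout $Q$ such that
\[
\frac{1+c\,\Phi_\kappa(Q)}{|Q|}\le\frac{768H\Lambda}{\kappa}\cdot\frac{1+c\,D(P)}{|P|}.
\]
\end{lem}

Sampling tasks at random reduces the load of a block, but it does not shorten a single long task. We therefore first discard a few tasks. They are chosen so that any large load among the remaining ones delays many tasks of $P$, and is thus already paid for in $D(P)$.

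\begin{proof}
Let $k=|P|\le N$, and set
\[
r=\lceil3\Lambda/\kappa\rceil,\qquad W=16Hr,\qquad q=1/(3W).
\]
Shift an exact layout of $P$ in $[0,T]$ by a uniform integer of $[0,B^{H-1})$. It stays in $[0,N)$. A given task violates the padding condition at a given level with probability at most $1/(8H)$. We fix a shift for which at most $k/8$ tasks are not padded. In this proof, $d_v$ denotes the delay of $v$ in $P$.

\emph{Discarding tasks.} Call a block $I$ \emph{crowded} if $|P_I|\ge W$. Divide each crowded block into $r$ \emph{cells}, which are half-open real intervals of length $|I|/r$. In each cell, mark the last
\[
m_I=\lfloor|P_I|/(8Hr)\rfloor\ge|P_I|/W
\]
tasks, or all of them if there are fewer. Each level marks at most $k/(8H)$ tasks. Hence the set $R$ of padded tasks that are never marked has at least $3k/4$ elements.

\emph{Sampling.} Put each task of $R$ in $Q'$ independently with probability $q$. Let $Q$ consist of the tasks of $Q'$ for which none of the $W$ preceding tasks of $P$ is in $Q'$. Then
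\[
\E|Q|\ge\tfrac34k\,q(1-Wq)=qk/2 .
\]
A block that is not crowded holds at most one task of $Q$, so it does not contribute to $\Phi_\kappa(Q)$.

\emph{Crowded blocks.} Fix a crowded block $I$ and a scenario. For a cell $C$, let $Y_C$ be the total duration of the tasks of $R$ in $C$. If there is such a task, the $m_I$ tasks marked in $C$ come after all of them. Since the layout of $P$ is exact, each of these marked tasks has delay at least $Y_C-|I|/r$. Therefore
\begin{equation}\label{eq:paid}
\sum_C\big(Y_C-|I|/r\big)^+\le\frac W{|P_I|}\sum_{v\in P_I}d_v .
\end{equation}
For the tasks of $R$ in $I$, write $X_v=X'_v+X''_v$ with nonnegative parts, in such a way that the $X'_v$ sum to $\min(Y_C,|I|/r)$ in each cell $C$. Then $X'_v\le|I|/r$ and $\sum_vX'_v\le|I|$, and $\sum_vX''_v$ is the left-hand side of \eqref{eq:paid}. We have
\[
(|Q_I|-1)^+\big(X(Q_I)-\kappa|I|\big)^+\le(|Q'_I|-1)^+X''(Q'_I)+|P_I|\,|I|\;\ind\big[X'(Q'_I)>\kappa|I|\big].
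\]
Take expectations over the sampling. By \eqref{eq:paid}, the first term gives at most
\[
q^2|P_I|\sum_vX''_v\le q\sum_{v\in P_I}d_v .
\]
In units of $|I|/r$, the variable $X'(Q'_I)$ is a sum of independent variables in $[0,1]$ with mean at most $qr\le1/48$. The threshold is $\kappa r\ge3\Lambda$. So the event in the second term has probability at most $N^{-3}$.

\emph{Conclusion.} Summing over blocks and averaging over scenarios gives
\[
\E\,\Phi_\kappa(Q)\le qH\,D(P)+HkN^{-2}\le D(P)+1 .
\]
Thus $\E[1+c\,\Phi_\kappa(Q)]\le2(1+cD(P))$, while $\E|Q|\ge qk/2$. Some outcome therefore satisfies
\[
1+c\,\Phi_\kappa(Q)\le\frac4q\cdot\frac{1+cD(P)}k\,|Q| ,
\]
and this outcome is nonempty. Finally, $4/q=192Hr\le768H\Lambda/\kappa$.
\end{proof}

\subsection{Searching for a layout}\label{sub:search}

The \emph{type} of a nonempty layout consists of its number of tasks, its first task and slot, and its last task and slot. The empty layout has its own type. There are at most $1+n^2N^3$ types. Consider two layouts that lie in consecutive intervals of slots. Their types determine whether their concatenation is a layout, in which case we call them \emph{compatible}, and they determine the type of the concatenation.

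\begin{lem}\label{lem:search}
Suppose that durations are given by a list of scenarios, and let $\kappa=\kappa_0/(24BH\Lambda)$. In time $(nN)^{O(H)}$ times a polynomial in the input size, we can compute a nonempty padded layout $Q$ and a number $F\ge\Phi_{\kappa_0}(Q)$ such that
\begin{equation}\label{eq:search}
\frac{1+cF}{|Q|}\le8\,\frac{1+c\,\Phi_\kappa(Q^*)}{|Q^*|}\qquad\text{for every nonempty padded layout }Q^* .
\end{equation}
\end{lem}

\begin{proof}
\emph{A smooth overload.} For each block $J$, define $\psi_J$ on $[0,\infty)$ by $\psi_J(0)=0$ and
\[
\psi_J'(z)=\min\Big\{1,\ \Big(\frac12+\frac z{2\kappa_0|J|}\Big)^{3\Lambda}\Big\}.
\]
This function is piecewise polynomial with rational coefficients, so it can be evaluated exactly. It satisfies $\psi_J(z)\ge(z-\kappa_0|J|)^+$ and $\psi_J'(0)\le N^{-3}$. With $\lambda_J=3\Lambda/(\kappa_0|J|)$, we have $0\le\psi_J''\le\lambda_J\psi_J'$ almost everywhere. Hence, for $a,z\ge0$,
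\begin{equation}\label{eq:psi}
\psi_J'(a+z)\le e^{\lambda_Jz}\psi_J'(a),\qquad\psi_J'(a+z)-\psi_J'(a)\le\lambda_J\big(\psi_J(a+z)-\psi_J(a)\big).
\end{equation}
Let $\eta=1/(4BH)$. Our choice of $\kappa$ gives $2\lambda_J\kappa|J|=\eta$ for all $J$.

\emph{The recursive procedure.} A call receives a block $I$ and a type with $k$ tasks. For each block $J\supsetneq I$, it also receives a weight $w_J\ge0$ and a load $a_J\ge0$, which is a function of the scenario. It sets $w_I=(k-1)^+$, and $a_J=0$ for $J\subseteq I$. The \emph{value} of a layout $Q$ in $I$ is
\[
F(Q)=\sum_{J\supseteq I}w_J\,\E\big[\psi_J(a_J+X(Q))-\psi_J(a_J)\big]+\sum_{J\subsetneq I}(|Q_J|-1)^+\,\E\,\psi_J(X(Q_J)).
\]
The call either returns a padded layout in $I$ of the given type or fails. At level $0$, there is at most one such layout, and it is returned if it exists.

At a positive level, the call scans the children $I_1,\dots,I_B$ from left to right. It starts with the empty layout. After step $i$, it has stored at most one layout of each type in $I_1\cup\dots\cup I_i$.

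At step $i$, it considers each stored layout $Q$ and each type in $I_i$ compatible with $Q$. It makes a recursive call on $I_i$ with this type, with the weights $w_J$, and with the loads $a_J+X(Q)$ for $J\supseteq I$. If the recursive call succeeds, its result is appended to $Q$. The value of the concatenation is $F(Q)$ plus the value of the result in the recursive call. Among the concatenations of each type, one of smallest value is kept. After step $B$, the call returns the stored layout of the required type, if there is one.

We run the procedure on $[0,N)$ for every nonempty type, and output the result that minimizes $(1+cF(Q))/|Q|$. On $[0,N)$, we have $F(Q)\ge\Phi_{\kappa_0}(Q)$. Each call makes $(nN)^{O(1)}$ recursive calls and the depth is $H$, which gives the running time.

\emph{Analysis.} Fix $Q^*$ and let $w_J^*=(|Q_J^*|-1)^+$. For each block $J$ and each scenario, split the durations of the tasks $v$ of $Q_J^*$ as $X_v=X'_{vJ}+X''_{vJ}$, with nonnegative parts such that
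\[
\sum_vX'_{vJ}\le\kappa|J|,\qquad\sum_vX''_{vJ}=\big(X(Q_J^*)-\kappa|J|\big)^+ .
\]
For a block $I$ and loads $a$, define
\[
\Gamma(I,a)=\sum_{v\in Q_I^*}\ \sum_{J:\,v\in Q_J^*}w_J^*\,\E\big[2\psi_J'(a_J)X'_{vJ}+X''_{vJ}\big].
\]
Let $\rho_j=(1+2\eta)^{Bj}$, so that $\rho_j\le e^{1/2}\le2$ for $j\le H$.

We claim the following. A call on a block $I$ of level $j$, with the type of $Q_I^*$, the weights $w_J^*$ and any loads $a$, returns a layout of value at most $\rho_j\Gamma(I,a)$.

At level $0$, there is at most one task $v$. The first inequality of \eqref{eq:psi} and the bound $\psi_J'\le1$ give
\[
\psi_J(a_J+X_v)-\psi_J(a_J)\le2\psi_J'(a_J)X'_{vJ}+X''_{vJ},
\]
which proves the claim.

At level $j\ge1$, let $F_i$ be the value of the layout stored after step $i$ for the type of $Q^*_{I_1}\cup\dots\cup Q^*_{I_i}$. We show by induction on $i$ that this layout exists, and we bound its value. We have $F_0=0$. Let $Q$ be this layout after step $i-1$, and let $\tilde a$ be the loads that it passes to $I_i$. The second inequality of \eqref{eq:psi} gives
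\[
\Gamma(I_i,\tilde a)-\Gamma(I_i,a)\le\sum_{J\supseteq I}w_J^*\,2\kappa|J|\;\E\big[\psi_J'(a_J+X(Q))-\psi_J'(a_J)\big]\le\eta F_{i-1}.
\]
This bound depends on $Q$ only through its value, which is why one layout per type is enough. The type of $Q^*_{I_i}$ is compatible with $Q$. By the claim at level $j-1$, the corresponding recursive call succeeds, and
\[
F_i\le F_{i-1}+\rho_{j-1}\big(\Gamma(I_i,a)+\eta F_{i-1}\big)\le(1+2\eta)F_{i-1}+\rho_{j-1}\Gamma(I_i,a).
\]
Since $\sum_i\Gamma(I_i,a)=\Gamma(I,a)$, we get $F_B\le\rho_j\Gamma(I,a)$. The claim follows.

On $[0,N)$, all loads are zero, and
\[
\Gamma\le2N^{-3}\sum_Jw_J^*|J|+\Phi_\kappa(Q^*)\le2H/N+\Phi_\kappa(Q^*)\le1+\Phi_\kappa(Q^*).
\]
The call with the type of $Q^*$ thus returns a layout with $|Q^*|$ tasks and value at most $2+2\Phi_\kappa(Q^*)$. Since $c\le1$, this implies \eqref{eq:search}.
\end{proof}

For independent durations, the recursion can be replaced by a dynamic program of polynomial size.

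\begin{lem}\label{lem:indep}
Suppose that durations are independent with $\E X_v\le T$. Let $B=2$ and $\kappa=\kappa_0/(18H)$. Then a nonempty padded layout $Q$ and a number $F\ge\Phi_{\kappa_0}(Q)$ satisfying \eqref{eq:search} can be computed in time polynomial in the input size and $T$.
\end{lem}

\begin{proof}
Let $\mu_v$ be $\E X_v$ rounded down to a multiple of $\kappa$. Since $|Q_I|\le|I|$, we have $\E X(Q_I)\le\mu(Q_I)+\kappa|I|$. Let $\omega(k)$ be the smallest element of $\{0,1,2,4,\dots\}$ that is at least $(k-1)^+$. Define
\[
\Psi(Q)=\sum_I\omega(|Q_I|)\Big[3\big(\mu(Q_I)-\kappa|I|\big)^++\sum_{v\in Q_I}\E\big(X_v-\kappa|I|\big)^+\Big].
\]
Jensen's inequality, inequality \eqref{eq:super} and the bound $\omega(k)\le2(k-1)^+$ give $\Psi\le8\Phi_\kappa$.

We next show that $\Phi_{\kappa_0}\le\Psi+1$. Fix a block $I$ and put $z=\kappa|I|$. If $\mu(Q_I)>2z$, then
\[
\E X(Q_I)\le\mu(Q_I)+z\le3(\mu(Q_I)-z).
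\]
Otherwise, $Y=\sum_{v\in Q_I}\min(X_v,z)$ has mean at most $3z$. By the Chernoff bound, it exceeds $\kappa_0|I|=18Hz$ with probability at most $N^{-18}$. Since $Y\le N^2$, we get
\[
\E\big(X(Q_I)-\kappa_0|I|\big)^+\le\sum_{v\in Q_I}\E(X_v-z)^++N^{-16}.
\]
With their weights $(|Q_I|-1)^+$, the error terms sum to at most $HN^{-15}\le1$.

It remains to minimize $\Psi$ exactly among padded layouts of each type, and to take $F=\Psi+1$. A state of the dynamic program consists of a block $I$, a type with $k$ tasks, a value $\mu$ of $\mu(Q_I)$, and weights $(w_J)_{J\supsetneq I}$. The weights belong to $\{0,1,2,4,\dots,2^H\}$, are at least $\omega(k)$, and are nondecreasing in $J$. By monotonicity, there are at most $2^{2H+2}=O(T^2)$ weight sequences for each block. There are at most $1+NT/\kappa$ values of $\mu$. So the number of states is polynomial.

The value of a state is the minimum, over the padded layouts $Q$ in $I$ with the given type and the given $\mu$, of
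\[
\big(\text{terms of }\Psi(Q)\text{ for the blocks }J\subseteq I\big)+\sum_{J\supsetneq I}w_J\sum_{v\in Q}\E(X_v-\kappa|J|)^+ .
\]
At level $0$, it is computed directly. At a positive level, it equals $3\omega(k)(\mu-\kappa|I|)^+$ plus the smallest sum of the values of two states on the children of $I$. These two states must have compatible types that combine into the given type, and values of $\mu$ that add up to the given one. Both carry the given weights, extended by $w_I=\omega(k)$. The states on $[0,N)$ give the required minima.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:dur}.}
We use the greedy covering argument of \citet{C79}. While some tasks are uncovered, apply Lemma~\ref{lem:search} or Lemma~\ref{lem:indep} to the uncovered tasks, and add the resulting route $Q$ to the solution. Share its cost equally among its tasks.

By Lemmas~\ref{lem:sound} and~\ref{lem:thin} and by \eqref{eq:search}, each share is at most
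\[
\rho\,\frac{1+cD(P)}{|P|},\qquad\text{where }\rho=O(H\Lambda/\kappa),
\]
for every route $P$ made of uncovered tasks. Let $P^*$ be a route of an optimal solution. When $j$ of its tasks are uncovered, they form a route of cost at most $1+cD(P^*)$. Hence the tasks of $P^*$ pay in total at most $\rho\,(1+cD(P^*))\sum_{j\le|P^*|}1/j$. Since $|P^*|\le T+1$, the approximation ratio is $O(\rho\log T)$.

With Lemma~\ref{lem:search}, this ratio is $O(B^2H^3\Lambda^2\log T)$. Taking $B=2$ gives (b). For (a), we may assume $\varepsilon\le1$, and we take $B=\lceil T^{\varepsilon/3}\rceil$. Then $H\le2+3/\varepsilon$ and $\Lambda=O(\log T)$. With Lemma~\ref{lem:indep}, we have $\rho=O(\log^4T)$, which gives (c). \hfill$\square$

\section{Conclusion}

On general instances of stochastic vehicle scheduling, a linear model followed by one minimum cost flow attains the best polynomial approximation ratio up to a constant factor, unless $\mathrm P=\mathrm{NP}$. No richer model, layer or post-processing that runs in polynomial time can improve the order of this guarantee. The source of the uncertainty matters, however. With metric travel times and data of polynomial magnitude, random travel times keep the threshold at $n^{1/2}$, while random durations alone allow the ratio $O(n^\varepsilon)$.

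Two questions remain open under assumption (D). We do not know whether a constant ratio is possible. We also do not know whether features as cheap as those of Section~\ref{sec:pipeline} let a flow layer match Theorem~\ref{th:dur}, whose algorithms are not meant to be practical.

\begin{thebibliography}{99}\small

\bibitem[Aspnes et~al.(1997)]{AAFPW97}
J.~Aspnes, Y.~Azar, A.~Fiat, S.~Plotkin, and O.~Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. \emph{Journal of the ACM}, 44(3), 1997.

\bibitem[Aubin-Frankowski et~al.(2024)]{ADPR24}
P.-C. Aubin-Frankowski, Y.~De~Castro, A.~Parmentier, and A.~Rudi. Generalization bounds of surrogate policies for combinatorial optimization problems. arXiv:2407.17200, 2024.

\bibitem[Baty and Parmentier(2026)]{BP26}
L.~Baty and A.~Parmentier. Managing delay in tail assignment: from minimum turn time to stochastic routing at Air France. arXiv:2602.10866, 2026.

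\bibitem[Chekuri and P\'al(2005)]{CP05}
C.~Chekuri and M.~P\'al. A recursive greedy algorithm for walks in directed graphs. In \emph{FOCS}, 2005.

\bibitem[Chv\'atal(1979)]{C79}
V.~Chv\'atal. A greedy heuristic for the set-covering problem. \emph{Mathematics of Operations Research}, 4(3), 1979.

\bibitem[Dalle et~al.(2022)]{DBBP22}
G.~Dalle, L.~Baty, L.~Bouvier, and A.~Parmentier. Learning with combinatorial optimization layers: a probabilistic approach. arXiv:2207.13513, 2022.

\bibitem[Feige and Kilian(1998)]{FK98}
U.~Feige and J.~Kilian. Zero knowledge and the chromatic number. \emph{Journal of Computer and System Sciences}, 57(2), 1998.

\bibitem[Kellerer et~al.(1999)]{KTW99}
H.~Kellerer, T.~Tautenhahn, and G.~J. Woeginger. Approximability and nonapproximability results for minimizing total flow time on a single machine. \emph{SIAM Journal on Computing}, 28(4), 1999.

\bibitem[Kleinberg et~al.(2000)]{KRT00}
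J.~Kleinberg, Y.~Rabani, and \'E.~Tardos. Allocating bandwidth for bursty connections. \emph{SIAM Journal on Computing}, 30(1), 2000.

\bibitem[Lan et~al.(2006)]{LCB06}
S.~Lan, J.-P. Clarke, and C.~Barnhart. Planning for robust airline operations: optimizing aircraft routings and flight departure times to minimize passenger disruptions. \emph{Transportation Science}, 40(1), 2006.

\bibitem[Li et~al.(2024)]{LXZ24}
S.~Li, C.~Xu, and R.~Zhang. Polylogarithmic approximations for robust $s$-$t$ path. In \emph{ICALP}, 2024.

\bibitem[Parmentier(2021)]{P21}
A.~Parmentier. Learning structured approximations of combinatorial optimization problems. arXiv:2107.04323, 2021.

\bibitem[Parmentier(2022)]{P22}
A.~Parmentier. Learning to approximate industrial problems by operations research classic problems. \emph{Operations Research}, 70(1), 2022.

\bibitem[Petrank(1994)]{Pe94}
E.~Petrank. The hardness of approximation: gap location. \emph{Computational Complexity}, 4(2), 1994.

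\bibitem[Phillips et~al.(2002)]{PSTW02}
C.~A. Phillips, C.~Stein, E.~Torng, and J.~Wein. Optimal time-critical scheduling via resource augmentation. \emph{Algorithmica}, 32(2), 2002.

\bibitem[Qian et~al.(2026)]{Q26}
C.~Qian, C.~Morris, S.~Jegelka, and C.~Sohler. Learning to approximate uniform facility location via graph neural networks. arXiv:2602.13155, 2026.

\bibitem[Schiffer et~al.(2026)]{S26}
M.~Schiffer, H.~Hoppe, Y.~Su, L.~Bouvier, and A.~Parmentier. Combinatorial optimization augmented machine learning. arXiv:2601.10583, 2026.

\bibitem[Yau et~al.(2024)]{Y24}
M.~Yau, N.~Karalias, E.~Lu, J.~Xu, and S.~Jegelka. Are graph neural networks optimal approximation algorithms? In \emph{NeurIPS}, 2024.

\bibitem[Zuckerman(2007)]{Z07}
D.~Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. \emph{Theory of Computing}, 3, 2007.

\end{thebibliography}
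\end{document}
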